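# A Constant-Factor Approximation for Min-max Capacitated Path Covers with Finite Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet must distribute a single commodity so that the last delivery ends as early as possible. The known constant ratio algorithms for this objective with multiple trips assume that depots never run out. We study the problem in which each depot has a finite stock, total supply may differ from total demand, and each vehicle has its own permitted starting points. We assume a symmetric metric, vehicles of equal speed and capacity, and quantities given in unary. Under these assumptions we give a deterministic polynomial-time algorithm with a constant performance ratio, which respects the stocks, the capacity and the fleet size exactly. Its vehicles never exchange goods, yet the guarantee holds even against schedules in which they do. Some restriction on speeds is necessary: with two arbitrary speeds, no constant ratio is possible unless $\mathbf{P}=\mathbf{NP}$.

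**Keywords:** approximation algorithm, min-max, path cover, finite stock, pickup and delivery

## 1 Introduction

In relief operations, the time at which the last customer is served matters more than the total distance driven [5]. Xu and Xu [24] modeled this as a min-max capacitated path cover problem, in which a vehicle may reload at any depot as often as it likes. In an emergency, however, the goods themselves are scarce. A load taken by one vehicle is unavailable to the others, so the goods must be allocated while the routes are being chosen. The same issue arises when trucks rebalance the stations of a bicycle sharing system [3, 23].

We therefore study the *Min-max Capacitated Path Cover Problem with Finite Stocks* (CPCPFS). An instance $\mathcal I$ has the following parts.

- A complete undirected graph on a vertex set $V$, with integer metric travel times $w$. Distinct vertices may be at distance zero.
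- Disjoint sets $S,J\subseteq V$ of *items* and *customers*. An item is one unit of the commodity, and a customer can receive one unit. Write $N=S\cup J$ and $n=|N|$.
- A nonempty set $R\subseteq N$ of *required* vertices, and integer handling times $h\ge0$ that vanish outside $N$.
- $k$ vehicles of unit speed and integer capacity $Q\ge1$. Vehicle $i$ has a nonempty set $D_i\subseteq V\setminus N$ of permitted starting points.

A solution is a set $\mathcal P$ of $k$ paths. Path $P_i$ starts in $D_i$ and continues through vertices of $N$, loading a unit at each item and unloading a unit at each customer. Its load begins and ends at zero and stays in $[0,Q]$. Each vertex of $N$ is used at most once in $\mathcal P$, and each vertex of $R$ exactly once. We assume that a solution exists, and write $opt(\mathcal I)$ for the minimum of

$$cost(\mathcal P)=\max_{P\in\mathcal P}\{w(P)+h(P)\}.$$

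A depot with stock $b$ is represented by $b$ items at one location, so quantities are in unary. Taking $R=J$ asks to serve everyone from a possibly larger supply. Taking $R=S$ asks to hand out a supply that is too small for everyone. A site that must give or receive between $a$ and $b$ units has $b$ vertices, of which $a$ are required. The multiple trip problems of [24] are the case in which $R=J$ and every depot holds $|J|$ items.

We also compare against *relay schedules*. In these, vehicles may wait, and may put items down at any vertex for other vehicles to collect, at no cost. The time $h(u)$ is spent when item $u$ is first loaded, and $h(v)$ when customer $v$ is finally served. Every required item must reach a customer, and every required customer must be served. The least completion time of a relay schedule is denoted by $opt_r(\mathcal I)$. Clearly $opt_r(\mathcal I)\le opt(\mathcal I)$.

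**Related work.** For unlimited stocks and multiple trips, Xu and Xu [24] obtained ratios of $5$ with one depot and $7+\epsilon$ with several. Gørtz et al. [12] and Li [19] gave constant ratios for vehicles of different speeds at one unlimited depot. When there is no reloading, constant ratios are known for rooted min-max tree covers, both without capacities [9] and with a uniform capacity [8].

Finite stocks have mostly been studied under the total length objective. The case of one vehicle and $R=N$ is essentially the $k$-delivery TSP of Chalasani and Motwani [6], whose $k$ is our $Q$. Charikar, Khuller and Raghavachari [7] gave a 5-approximation, which also holds against tours that put items down on the way. See [16] for recent progress. Zhao and Xiao [25] recently obtained constant ratios for several min-sum problems with hard depot capacities.

Min-sum guarantees do not control the min-max objective. Consider a path of $L^2$ unit edges whose ends are also joined by an edge of length $L$. Place a vehicle at every vertex, an item at all but the last, and a required customer at all but the first. Moving every item one step takes time 1. The least total length is $L$, but any solution of total length below $L^2$ uses the long edge and takes time at least $L$.

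The closest min-max result with prescribed pickups is that of Gørtz, Nagarajan and Ravi [13] for dial-a-ride, where each item has its own destination. They obtain a ratio of $O(\log^3 n)$ using relays, and show that forbidding relays there can cost a factor $\Omega(\sqrt k)$. We know of no earlier constant ratio for the CPCPFS, even with fixed starting points and $R=N$.

**Our results.**

1. We give a deterministic polynomial-time algorithm for the CPCPFS with an absolute constant ratio. The constant is large, and we do not optimize it. (See Sections 3–6.)
2. The solution has cost $O(opt_r(\mathcal I))$. Hence relays save at most a constant factor for a single commodity, for any number and placement of the vehicles. This extends the single vehicle phenomenon of [7] and contrasts with [13]. (See Sections 6 and 7.)
3. With two arbitrary vehicle speeds, the problem inherits the hardness of the group Steiner tree problem. (See Section 2.)

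The main difficulty is that work can be given only to nearby vehicles. A fractional allocation must therefore be merged into full truckloads while preserving a separate cost bound in every region and violating no stock. Section 5 does this by doubling the load size repeatedly, with errors that form a geometric series. It combines a new step, which cuts alternating cycles into short pieces, with bit-by-bit rounding [20], rounding along two orders (compare [17]), and the arguments of Beck and Fiala [2] and Lenstra, Shmoys and Tardos [18].

## 2 Inapproximability Results for Two Speeds

In this section only, vehicles have speeds, $h=0$, and the time of a path is its length divided by the speed of its vehicle.

**Theorem 1.** *If two different speeds may be given in the input, the CPCPFS has no polynomial-time constant ratio algorithm unless $\mathbf P=\mathbf{NP}$. For any fixed $\epsilon>0$, it has no polynomial-time $\log^{2-\epsilon}n$-approximation unless $\mathbf{NP}\subseteq\mathbf{ZTIME}(n^{\mathrm{polylog}\,n})$. This holds even with fixed starting points and $R=N$.*

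*Proof.* In the group Steiner problem on trees, we are given a weighted tree with root $r$ and groups of vertices. We seek a shortest subtree that contains $r$ and meets every group. Both lower bounds hold for this problem, the first because it contains set cover [22], and the second by [15].

By attaching leaves of length zero, make the groups disjoint sets of leaves other than $r$. Let $M$ be the number of edges. We may assume the optimum is positive, and guess $L$ between the optimum and twice the optimum. Delete the edges longer than $L$, with their subtrees. Round the other lengths up to positive multiples of $L/M$, and rescale. The lengths are now integers in $[1,M]$, and the optimum is at most $2M$. A solution of length $aM$ is a $2a$-approximation for the original instance.

For each group $g$, add a vertex $o_g$. Join it to each leaf of $g$ by a path of length $M^2$ made of edges of length $1/M$. Call the union of these paths, including the leaves, the *pipeline* of $g$. Put a customer at $o_g$. At every other pipeline vertex put an item, a customer and a vehicle of speed $1/M$. At $r$ put one item per group and one vehicle of speed $4M$. Let $Q$ be the number of groups, and use shortest path distances. Then $n=O(M^4)$.

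There is a solution of time at most 1. The fast vehicle loads the items at $r$, tours an optimal subtree, and serves one leaf of each group. On the path from that leaf to $o_g$, each slow vehicle moves its item one step toward $o_g$. Every other slow vehicle serves its own location.

Conversely, consider a solution of time $a<M$. A slow vehicle travels less than 1, so it reaches neither $r$ nor another pipeline. Each pipeline has more customers than items, so the fast vehicle enters all of them. Replace each of its excursions into a pipeline by the tree path between the entry and exit leaves, and drop an unfinished last excursion. The tree has diameter at most $M^2$, so the walk gets no longer. We obtain a group Steiner tree of length at most $4aM$, which is an $8a$-approximation. Both claims follow. □

## 3 Relaxation and Tour Splitting

Fix a guess $\lambda>0$ of the optimum, and define the metric

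$$d(u,v)=\frac{w(u,v)+[h(u)+h(v)]/2}{\lambda}\qquad(u\ne v).$$

A vehicle path $P$ of $d$-length $\ell$ satisfies $\lambda\ell\le w(P)+h(P)\le2\lambda\ell$. In Sections 3–6, lengths and distances refer to $d$, and $O(\cdot)$ hides only absolute constants.

### 3.1 The Linear Program

Let $C$ be a maximal subset of $R$ whose pairwise distances exceed 2. Its members are called *centers*. Let $B_c=\{v\in N:d(c,v)\le6\}$. The program $\mathrm{LP}(\lambda)$ has the following nonnegative variables for each center $c$:

- $z_{ic}$, for each vehicle $i$ with $d(D_i,c)\le4$;
- $x^c_{uv}$, for each $u\in S\cap B_c$ and $v\in J\cap B_c$ with $\{u,v\}\cap R\neq\emptyset$;
- $p^c_v$ for each $v\in B_c$, and $y^c_e$ for each edge $e$ inside $B_c$.

Write $m_c=\sum_i z_{ic}$ and $x=\sum_cx^c$. Let $x(v)$ be the total $x$-value of the pairs containing $v$, and let $\delta(U)$ be the set of edges leaving $U$. The constraints are

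$$\textstyle\sum_c z_{ic}\le1\ \text{ for all } i,\qquad m_c\ge1\ \text{ for all } c,\tag{1}$$

$$\textstyle x(v)=\sum_cp^c_v\le1\ \text{ for } v\in N,\qquad x(v)=1\ \text{ for } v\in R,\tag{2}$$

$$\textstyle\sum_{u,v}d(u,v)\,x^c_{uv}\le Qm_c\ \text{ for all } c,\tag{3}$$

$$y^c(\delta(U))\ge p_v^c\ \text{ for all } c \text{ and } v\in U\subseteq B_c\setminus\{c\},\tag{4}$$

$$\textstyle\sum_ed(e)\,y^c_e\le5m_c\ \text{ for all } c.\tag{5}$$

Minimum cut computations separate (4), so the program can be solved in polynomial time.

**Lemma 1.** *If $opt_r(\mathcal I)\le\lambda$, then $\mathrm{LP}(\lambda)$ is feasible.*

*Proof.* Take a relay schedule that ends by time $\lambda$. It pairs items with customers. Discard the pairs that have no required vertex, and ignore the vehicles that touch no item of a remaining pair.

The journey of an item, including both handling times, takes time at most $\lambda$. So a vehicle that touches the item of a pair $(u,v)$ starts within distance 2 of both $u$ and $v$, and hence within distance 4 of $C$. Assign each vehicle to the center nearest its start. This defines $z$, and the pairs touched by a vehicle assigned to $c$ lie in $B_c$. The vehicle that handles $c$ itself starts within distance 1 of $c$, so it is assigned to $c$. This gives (1).

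Let $p^c_v=1$ if $v$ is handled by a vehicle assigned to $c$, and 0 otherwise. The vertices handled by one such vehicle lie on a path from $c$ of length at most $4+1$. Let $y^c$ be the sum of these paths. Then (4) and (5) hold.

Define the *share* of a vehicle in a pair as the time it travels with the item plus half the time it spends handling it, divided by $\lambda$. The shares in a pair $(u,v)$ total at least $d(u,v)$, and the shares of one vehicle total at most $Q$. Divide each pair among the vehicles in proportion to their shares. If all shares are zero, give it to the delivering vehicle. Summing over the vehicles assigned to $c$ defines $x^c$, and gives (2) and (3). □

From now on, fix a feasible solution of $\mathrm{LP}(\lambda)$.

### 3.2 Affordable Amounts

Consider nonnegative amounts placed at vertices. They are *$(\alpha,\beta)$-affordable* if they can be split among the centers so that each center $c$ receives at most $\beta m_c$ in total, all from vertices within distance $\alpha$ of $c$. Such a split can be found by a maximum flow. We use two immediate rules.

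- The sum of $(\alpha,\beta)$-affordable and $(\alpha,\beta')$-affordable amounts is $(\alpha,\beta+\beta')$-affordable.
- Splitting the amounts and moving them by distance at most $s$ increases $\alpha$ by at most $s$.

We say simply *affordable* when $\alpha,\beta=O(1)$. An amount attached to an object of diameter $O(1)$ may be placed at any of its vertices. A family of such objects is *sparse* if placing the amount 1 on each is affordable. For example, $C$ is sparse by (1).

### 3.3 Segments

A *segment* is a path on vertices of $N$ of length at most 1, possibly a single vertex. We use tour splitting [10, 24] in the following form. Double a tree of length $\ell$, view its Euler tour as a curve, and cut the curve at each integer distance from its start. After shortcutting, this covers the vertices of the tree by at most $2\ell+1$ segments.

**Lemma 2.** *In polynomial time one can find segments $F$ with affordable weights $\gamma_F>0$ such that $\sum_{F\ni v}\gamma_F=x(v)$ for all $v\in N$.*

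*Proof.* We use the following theorem of Bang-Jensen, Frank and Jackson [1], in the polynomial-time form of Post and Swamy [21]. Suppose that in a digraph with rational capacities and root $c$, every other vertex has in-capacity at least its out-capacity. Then one can find a convex combination of arborescences rooted at $c$ that respects the capacities and contains each $v$ with weight at least $\min\{1,f_v\}$, where $f_v$ is the maximum flow value from $c$ to $v$.

Apply this to $y^c$, with every edge taken in both directions. By (4) and (5), the resulting trees contain $v$ with weight at least $p_v^c$ and have average length at most $10m_c$. Splitting them gives segments in $B_c$ of total weight at most $21m_c$.

By (2), each $v$ is now covered with weight at least $x(v)$. Remove any excess by shortcutting $v$ out of some segments. For each $v$, at most one segment has to be divided into two weighted copies. □

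Call a vertex *heavy* if $x(v)\ge1/8$, and *light* if $0<x(v)<1/8$. Let $H\supseteq R$ be the set of heavy vertices. The next lemma is a fractional version of the tree cover argument of [9].

**Lemma 3.** *In polynomial time one can partition $H$ into a sparse family of segments.*

*Proof.* Add a root $r_0$, joined to every vertex of $H$ by an edge of length 1. Take a minimum spanning tree of $H\cup\{r_0\}$, and let $\eta(v)$ be the length of the edge from $v$ to its parent.

For $U\subseteq H$, the parent edges of $U$ can be replaced by any spanning tree of $U\cup\{r_0\}$ without disconnecting the graph. Hence $\eta(U)\le\mathrm{mst}(U\cup\{r_0\})$, as observed by Bird [4]. In particular, $\eta(v)\le1$.

Take each segment $F$ of Lemma 2 that meets $U$, shortcut it to $U$, join it to $r_0$, and give it weight $8\gamma_F$. Each of these paths has length at most 2. Together they cross every cut of $U\cup\{r_0\}$ with weight at least 1. A minimum spanning tree costs at most twice any such fractional cover of the cuts [11], so

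$$\eta(U)\le32\sum_{F:\,F\cap U\ne\emptyset}\gamma_F.$$

By Hall's theorem, each $\eta(v)$ can be split among the segments containing $v$ so that $F$ receives at most $32\gamma_F$. Thus $\eta$ is affordable.

Delete $r_0$, and split each remaining tree, starting the tour at its top vertex. Charge each piece of length 1 to the edges it runs along. The parent edge of $v$ is charged at most $2\eta(v)$. Charge the final piece to the top vertex, which it contains and which has $\eta=1$. All these charges move by $O(1)$, so the family is sparse. Finally, shortcut repeated vertices. □

## 4 Selection of Optional Vertices

Visiting all light vertices may be too expensive. We *open* some of them, and move the fractional matching $x$ onto the heavy and open vertices. The procedure is stated for light items. It is then run separately for light customers.

**Algorithm 1 (Selection).**
Input: the segments of Lemmas 2 and 3.
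Output: a set of open items and nonnegative vectors $\nu_g$ supported on it.

1. Along each segment $F$ of Lemma 2, cut the light items into consecutive sets of $Q$, the last possibly smaller. Call each set $K$ a *bundle*, and give it weight $\gamma_K=\gamma_F$. Its *anchor* is a vertex of $H$ nearest to $K$. Let $\ell_K$ be the length of the tree formed by the path through $K$ and a shortest edge from $K$ to the anchor.
2. On each segment of Lemma 3, list the bundles anchored there in the order of their anchors. Cut the list into consecutive *blocks* $g$ of mass $\mu_g=\sum_{K\in g}\gamma_K|K|$ equal to $Q$, the last possibly smaller. Divide bundles into weighted copies where necessary. Define
$$x_g(u)=\sum_{K\in g:\,u\in K}\gamma_K,\qquad \pi_g=\sum_{K\in g}\gamma_K\ell_K.$$
Call $K\in g$ *good* if $\ell_K\le2\pi_g|K|/\mu_g$.
3. Start with no item open, and process the blocks $g$ one at a time.

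   (a) While fewer than $2\mu_g$ items have been newly opened for $g$, and some good bundle of $g$ has at least half of its items unopened, open all items of that bundle.

   (b) If at least $2\mu_g$ items were newly opened for $g$, let $\nu_g$ spread mass $\mu_g$ evenly over them.

   (c) Otherwise, let $\nu_g$ be the restriction of $x_g$ to the currently open items, scaled to total mass $\mu_g$.

**Lemma 4.** *In polynomial time one can find a set $X$ with $R\subseteq X\subseteq N$, a partition $\mathcal S$ of $X$ into segments, and a nonnegative vector $x'$ on item-customer pairs of $X$, such that:*

1. *$\mathcal S$ is sparse, and each of its segments contains only items or only customers;*
2. *$x'(v)\le1$ for all $v\in X$, with equality for $v\in R$;*
3. *pairs in the support of $x'$ have length $O(1)$, and the amounts $d(u,v)x'_{uv}/Q$ are affordable.*

*Proof.* Every light vertex is within distance 6 of $C\subseteq H$, so $\ell_K\le7$. As in [14], the anchor edge of a bundle with $Q$ items is no longer than the average of $d(u,H)$ over the bundle. Therefore the bundles cut from $F$ have total length at most

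$$7+\sum_{u\in F\text{ light}}d(u,H)/Q.$$

All partners of a light item $u$ are required, so $x(u)d(u,H)\le\sum_vd(u,v)x_{uv}$. By Lemma 2 and (3), the amounts $\gamma_K\ell_K$ are affordable, and hence so are the amounts $\pi_g$.

Let $s_g$ be the length of the subpath between the first and last anchors of $g$. Put $t_g=2\pi_g$ if $\mu_g=Q$, and $t_g=7$ otherwise. Every good bundle of $g$ has $\ell_K\le t_g$. On each segment, the $s_g$ sum to at most 1, and at most one block has $\mu_g<Q$. By Lemma 3, the amounts $s_g$ and $t_g$ are affordable too.

*Segments.* Apart from the last one, the bundles opened for $g$ have total size below $4\mu_g$. They are good, so their total length is at most $8\pi_g$. Thus a segment of Lemma 3, together with the trees of the bundles opened for its blocks, is a connected graph of diameter $O(1)$ and length at most $1+\sum_g(8\pi_g+t_g)$. Splitting these graphs gives a sparse family of segments covering the set $X$ of heavy and open vertices. Shortcut repetitions, and replace each segment by one through its items and one through its customers. This proves part 1.

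*Loads.* By Markov's inequality, good bundles carry at least half the mass of $g$. In Step 3(c), every good bundle is more than half open, so $x_g$ has mass at least $\mu_g/4$ on open items. Hence that step is well defined, and gives $\nu_g\le4x_g$. In Step 3(b) we have $\nu_g\le1/2$, and an item is newly opened only once. Since $\sum_gx_g(u)=x(u)$, we get

$$\sum_g\nu_g(u)\le\tfrac12+4x(u)\le1.$$

For each pair $(u,v)$ with $u$ light, replace $x_{uv}$ by the values

$$x_{uv}\cdot\frac{x_g(u)}{x(u)}\cdot\frac{\nu_g(u')}{\mu_g}$$

on the pairs $(u',v)$, over all $g$ and $u'$. Treat light customers in the same way. No pair has two light vertices, so the two operations do not interact. The result $x'$ has $x'(v)=x(v)$ on $H$, and $x'(u')=\sum_g\nu_g(u')$ on open vertices. This proves part 2.

*Lengths.* Each endpoint moves by at most $7+1+7$. Fix an anchor $a_g$ of $g$. Since $|K|\le Q$ and $\mu_g\le Q$,

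$$\sum_ux_g(u)\,d(u,a_g)\le\sum_{K\in g}\gamma_K|K|(\ell_K+s_g)\le Q(\pi_g+s_g).$$

The corresponding sum for $\nu_g$ is at most $Q(t_g+s_g)$ in Step 3(b), and at most $4Q(\pi_g+s_g)$ in Step 3(c). By the triangle inequality through $a_g$, block $g$ adds at most $Q(5\pi_g+5s_g+t_g)$ to the length of the matching, all within distance $O(1)$ of $g$. Together with (3), this proves part 3. □

## 5 Consolidation of Shipments

From now on, "segment" means a member of $\mathcal S$. A *shipment* consists of an item of $X$, a customer of $X$, and a positive size. Its two vertices are its *ends*, and their distance is its *length*. A *plan* is a multiset of shipments. The *mass* of a plan on a vertex set is the total size of the ends in that set. For example, $x'$ is a plan.

A plan may put mass much larger than 1 on a vertex, which will later be collected from, or delivered to, nearby vertices of the same segment. To keep this cheap, we call two plans *$\Delta$-close* if they have equal mass on every segment, and their masses on every prefix of a segment differ by at most $\Delta$.

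By Lemma 4, we can write $x'=\sum_c x'^c$ with

$$\sum_{u,v}d(u,v)\,x'^c_{uv}=O(Qm_c),\tag{6}$$

where both ends of each pair used by $x'^c$ are within an absolute constant distance $\rho$ of $c$. (Pairs of length zero go to a nearest center.) Put $\Lambda=2+2\rho$.

We need the Beck–Fiala theorem [2] in the following form. *If every column of a rational matrix $A$ has $\ell_1$-norm at most $\Lambda$, then any rational $\theta$ with entries in $[-1,1]$ can be rounded in polynomial time to a $\pm1$ vector $\theta'$, keeping the entries already equal to $\pm1$, so that $\|A(\theta'-\theta)\|_\infty\le2\Lambda$.* Indeed, the rows whose $\ell_1$-norm on the fractional entries exceeds $\Lambda$ are fewer than those entries. So one can fix another entry while preserving these rows. Any other row changes by at most $2\Lambda$ from then on.

The algorithm keeps two kinds of shipments. *Parcels* all have the same size, and each is owned by a center. *Loose* shipments have arbitrary sizes. A parcel never changes its ends or its owner.

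**Algorithm 2 (Consolidation).**
Input: $\mathcal S$ and the vectors $x'^c$.
Output: a plan $\Pi$.

1. Let $T=\lceil2\log_2n\rceil$. Divide each $x'^c_{uv}$ into as many parcels of size $Q2^{-T}$ as possible, owned by $c$. Make the remainder a loose shipment.
2. For $t=T,T-1,\dots,1$, perform the following round. Here $q=Q2^{-t}$ is the current parcel size, and $b=\lceil2^{t/2}\rceil$.

   (a) Sort the parcel ends along each segment. *Link* the first to the second, the third to the fourth, and so on. The length of a link is the distance between its ends. Parcels and links form paths and cycles, called *chains*.

   (b) Delete one link from each cycle of length at least 1. Then walk along each path. Whenever a parcel is completed and the length walked since the start or the last deleted link is at least 1, delete the next link, if there is one. From here on, "chain" refers to the remaining pieces.

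   (c) Call a parcel end *free* if it has no link. Along each segment, cut the free ends into consecutive *batches* of $b$, the last possibly smaller.

   (d) Give the parcels $e$ alternating signs $\sigma_e=\pm1$ along each chain. Introduce one variable in $[-1,1]$ per chain, and write $\theta_e$ for the variable of the chain containing $e$. Find an extreme point $\theta$ of the system
$$\sum_{e\text{ with a free end in }Y}\sigma_e\theta_e=0\quad\text{for each batch }Y,\tag{7}$$
$$\sum_{e\text{ owned by }c}d(e)\,\sigma_e\theta_e=0\quad\text{for each center }c.\tag{8}$$
   Call a chain *unsettled* if its variable lies strictly between $-1$ and $1$.

   (e) Round $\theta$ to $\theta'$ by the Beck–Fiala theorem, applied to the rows (8) only. Keep the parcels with $\sigma_e\theta'_e=1$, except the first and last parcels of unsettled paths. Give the kept parcels size $2q$, and discard all other parcels.

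   (f) On each unsettled path, place mass $(1+\sigma_e\theta_e)q$ at each free end, where $e$ is the parcel of that end. Also place mass $2q$ at one end of each link that touches no kept parcel. Join the masses placed on items to those placed on customers by new loose shipments.
3. Along each segment, cut the ends of loose shipments into consecutive *groups* of total size $Q$, the last possibly smaller, dividing shipments where necessary. The loose shipments form a bipartite multigraph on the groups. While it has a cycle, alternately increase and decrease the sizes around the cycle by a common amount until some shipment vanishes.
4. Return the parcels and the loose shipments.

Let $W_c^{(t)}$ be the total length of the parcels owned by $c$ when the parcel size is $Q2^{-t}$.

**Lemma 5.** *Round $t$ is well defined and has the following properties.*

1. *It creates loose shipments only on unsettled chains. Those of one chain have length at most $\Lambda$ and total size at most $4q$.*
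2. *The plans before and after the round are $(b+2)q$-close.*
3. *$W_c^{(t-1)}\le W_c^{(t)}/2+\Lambda$ for every center $c$.*

*Proof.* Links have length at most 1 and parcels at most $2\rho$, so after Step 2(b) every chain has length at most $\Lambda$. Along a chain, links lie alternately on item segments and customer segments. Thus a cycle has an even number of parcels, and the signs exist. The system (7)–(8) is feasible, since zero solves it. Each column of (8) has $\ell_1$-norm at most $\Lambda$, so the Beck–Fiala theorem applies. It gives

$$W_c^{(t-1)}\le\sum_{e\text{ owned by }c}d(e)\,\frac{1+\sigma_e\theta'_e}{2}\le\frac{W_c^{(t)}}2+\Lambda,$$

which is part 3.

Count the kept parcels together with the masses placed in Step 2(f). Every surviving link then carries $2q$ on its two ends together, and every free end of a parcel $e$ carries $(1+\sigma_e\theta_e)q$. For cycles and settled paths this follows from the alternation of signs. For unsettled paths it holds by construction.

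Giving each parcel the size $(1+\sigma_e\theta_e)q$ would put these same totals on the links and free ends. So each chain carries equal mass on items and on customers. Kept parcels contribute equally to the two sides, so the masses placed in Step 2(f) balance and can be joined. Only the two free ends and the first and last links of a path can receive such a mass, and each receives at most $2q$. This proves part 1.

Each surviving link carries the same total before and after the round. By (7), so does each batch. Hence the mass of every segment is unchanged. A prefix of a segment splits at most one link and one batch, so its mass changes by at most $2q+bq$. This proves part 2. □

**Lemma 6.** *Algorithm 2 runs in polynomial time. Its output $\Pi$ is $O(Q)$-close to $x'$, and every shipment has length $O(1)$ and size at most $Q$. The parcels have size exactly $Q$, and their lengths are affordable. The loose shipments form a sparse family.*

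*Proof.* Step 1 creates $O(n^3)$ parcels. There are $O(\log n)$ rounds, and each creates at most four loose shipments per chain. Each cancellation in Step 3 removes a shipment. Thus the running time is polynomial.

By (6), $2^{-T}W_c^{(T)}=O(m_c)$. Summing part 3 of Lemma 5 and using $m_c\ge1$ gives

$$2^{-t}W_c^{(t)}\le2^{-T}W_c^{(T)}+2\Lambda=O(m_c)\qquad(0\le t\le T).\tag{9}$$

The case $t=0$ shows that the final parcel lengths are affordable.

We next count the unsettled chains of round $t$. All constants in this count are independent of $t$.

Charge each deleted link to an adjacent stretch of length 1 of its original chain. For the first deletion in a cycle, use any such stretch. For the other deletions, use the stretch just walked. No part of a chain is charged more than twice. The links on one segment have total length at most 1, and the parcel lengths are bounded by (9). Therefore, placing the amount 1 on each deleted link is $(O(1),O(2^t))$-affordable.

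A segment with $j$ deleted links has at most $2j+1$ free ends, and so at most $2+2j/b$ batches. Hence placing 1 on each batch is $(O(1),O(2^{t/2}))$-affordable.

Since $\theta$ is an extreme point, the columns of (7)–(8) that belong to unsettled chains are linearly independent. They contain a nonsingular square submatrix using all these columns. A nonzero term of its determinant assigns to each unsettled chain a distinct equation in which that chain occurs. The chain lies within distance $O(1)$ of the corresponding batch or center. As $C$ is sparse, placing 1 on each unsettled chain is also $(O(1),O(2^{t/2}))$-affordable.

Now attach to every loose shipment its size divided by $Q$. By Lemma 5, an unsettled chain contributes at most $4\cdot2^{-t}$. So the amounts created in round $t$ are

$$\big(O(1),\,O(2^{-t/2})\big)\text{-affordable}.$$

Since $\sum_t2^{-t/2}$ converges, the amounts from all rounds together are affordable. Step 1 adds at most $n^22^{-T}\le1$ for each center.

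In Step 3, the number of groups on a segment is at most 1 plus its loose mass divided by $Q$. So the groups form a sparse family. The cancellations preserve the total of every group, and leave a forest whose shipments have size at most $Q$. Root each tree of the forest and charge each shipment to its child group. This shows that the remaining loose shipments are sparse.

Finally, Step 3 preserves segment masses and changes each prefix mass by at most $Q$, since a prefix splits at most one group. By Lemma 5, $\Pi$ is $\Delta$-close to $x'$ with

$$\Delta\le Q+\sum_{t\ge1}(2^{t/2}+3)\,Q2^{-t}=O(Q).\qquad\square$$

## 6 Approximation Algorithm for the Min-max CPCPFS

It remains to turn shipments into trips and to give the trips to vehicles.

**Algorithm 3 (CPCPFS).**
Input: an instance $\mathcal I$ and $\lambda>0$.
Output: a rejection of $\lambda$, or a set $\mathcal P$ of $k$ paths.

1. Solve $\mathrm{LP}(\lambda)$, and reject $\lambda$ if it is infeasible. Otherwise compute $\mathcal S$ and $x'$ by Lemma 4, and $\Pi$ by Algorithm 2.
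2. For each segment, let $\mu$ be its mass, which is the same in $x'$ and $\Pi$. Partition $[0,\mu]$ into consecutive intervals in two ways, both in the order of the segment. The first gives each vertex $v$ an interval of length $x'(v)$. The second gives each shipment end an interval whose length is the size of the shipment. An end *draws* from a vertex the length of the overlap of their intervals. Its *window* is the smallest subpath containing the end and all vertices from which it draws a positive amount.
3. Assign to every shipment equally many items and customers from its two windows, at most $Q$ of each. Use every vertex at most once and every required vertex exactly once.
4. Turn each shipment with ends $u\in S$ and $v\in J$ into a *trip*. The trip starts at $u$, sweeps the item window to load the assigned items, and returns to $u$. It then goes to $v$, sweeps the customer window to serve the assigned customers, and returns through $v$ to $u$.
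5. List the trips starting on each segment in order along it. Cut the list into *routes*, ending a route once its trips have total length at least 1. A route performs its trips in order and moves along the segment between them.
6. Assign routes and vehicles to centers as in the proof below. Divide the routes of each center evenly among its vehicles. Shortcut every visit at which nothing is loaded or unloaded, and return the resulting paths.

**Lemma 7.** *If Algorithm 3 rejects $\lambda$, then $\lambda<opt_r(\mathcal I)$. Otherwise it returns, in polynomial time, a feasible solution of cost $O(\lambda)$.*

*Proof.* The first statement is Lemma 1.

Step 3 is a flow problem from items through shipments to customers. Items and customers have capacity 1, required vertices have lower bound 1, and shipments have capacity $Q$. The amounts drawn in Step 2 form a feasible fractional flow, by Lemmas 4 and 6. All bounds are integers, so an integral flow can be found. Consequently every trip starts and ends empty and carries at most $Q$ items, and the trips together use the vertices as required.

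The length of a trip is at most twice the sum of the lengths of its shipment and its two windows. This is $O(1)$. We claim that the trip lengths are affordable. For loose shipments this follows from sparsity. For parcels, by Lemma 6, only the windows need attention.

Fix an edge of a segment. Let $a$ and $a'$ be the masses of $x'$ and $\Pi$ on the prefix before that edge. If the window of an end contains the edge, then the end lies on one side of the edge and draws from the other. Its interval therefore meets the interval between $a$ and $a'$. Since $|a-a'|=O(Q)$, and the intervals of parcel ends have length $Q$ and disjoint interiors, only $O(1)$ parcel windows contain the edge. Thus the parcel windows on one segment have total length $O(1)$. As $\mathcal S$ is sparse, the claim follows.

Every route has length $O(1)$. The number of routes on a segment is at most 1 plus the total length of the trips starting there. So the routes are sparse, say with constants $(\alpha,\beta)$. By integrality of flows, we can assign each route wholly to a center within distance $\alpha$, so that center $c$ gets at most $\lceil\beta m_c\rceil$ routes.

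By (1) and integrality of flows again, we can give the centers disjoint sets of vehicles, so that $c$ gets $\lfloor m_c\rfloor\ge m_c/2$ vehicles $i$ with $d(D_i,c)\le4$. Each of them starts at a point of $D_i$ nearest to $c$. It performs $O(1)$ routes, each of length $O(1)$ and within distance $O(1)$ of its start. The remaining vehicles stay idle. Every path therefore has $d$-length $O(1)$, and so $cost(\mathcal P)=O(\lambda)$. □

**Theorem 2.** *There is an absolute constant $\Gamma$ and a deterministic polynomial-time algorithm that, for every CPCPFS instance $\mathcal I$ as defined in Section 1, returns a feasible solution $\mathcal P$ with*

$$cost(\mathcal P)\le\Gamma\cdot opt_r(\mathcal I)\le\Gamma\cdot opt(\mathcal I).$$

*Proof.* Let $\Gamma_0$ be an integer such that the cost in Lemma 7 is at most $\Gamma_0\lambda$. Run Algorithm 3 with $\lambda=2^j/(2\Gamma_0)$ for $j=0,1,2,\dots$ until it returns a solution. This happens at the latest when $\lambda\ge opt(\mathcal I)$, so the number of runs is polynomial.

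If $j=0$, the cost is an integer below 1, and hence zero. Otherwise $\lambda/2$ was rejected, so $\lambda<2\,opt_r(\mathcal I)$. Take $\Gamma=2\Gamma_0$. □

## 7 Extensions

Theorem 2 bounds the value of relays, and it carries over to two related problems.

**Corollary 1.** *With $\Gamma$ as in Theorem 2, the following hold.*

1. *Every CPCPFS instance satisfies $opt(\mathcal I)\le\Gamma\cdot opt_r(\mathcal I)$.*
2. *The tour cover version, in which each vehicle must return to its start, has a polynomial-time $2\Gamma$-approximation.*
3. *If starting points are fixed and $g$ commodities share the capacity $Q$, each item and customer having one type, there is a polynomial-time $2g\Gamma$-approximation.*

*Proof.* Part 1 holds because the solution of Theorem 2 uses no relays. For part 2, the optimum for tours is at least $opt(\mathcal I)$, and closing a path at most doubles its cost.

For part 3, restricting an optimal solution to one commodity gives a feasible solution for that commodity of no greater cost. Apply Theorem 2 to each commodity. Each vehicle then performs its $g$ paths in turn, returning to its start between them. □

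## 8 Concluding Remarks

For one commodity and vehicles of equal speed and capacity, min-max routing has a constant ratio algorithm even when stocks are finite, and exchanging goods between vehicles gains at most a constant factor. With two arbitrary speeds, no constant ratio is possible unless $\mathbf P=\mathbf{NP}$.

Our analysis uses the common capacity $Q$ throughout, and we do not know whether a constant ratio is possible for unequal capacities. The reduction of Theorem 1 spreads the slow vehicles over many locations, so the case of unequal speeds and one common starting point also remains open.

## References

[1] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.

[3] M. Benchimol et al. Balancing the stations of a self service "bike hire" system. *RAIRO Operations Research*, 45(1):37–61, 2011.

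[4] C. G. Bird. On cost allocation for a spanning tree: a game theoretic approach. *Networks*, 6(4), 1976.

[5] A. M. Campbell, D. Vandenbussche, and W. Hermann. Routing for relief efforts. *Transportation Science*, 42(2):127–145, 2008.

[6] P. Chalasani and R. Motwani. Approximating capacitated routing and delivery problems. *SIAM Journal on Computing*, 28(6), 1999.

[7] M. Charikar, S. Khuller, and B. Raghavachari. Algorithms for capacitated vehicle routing. *SIAM Journal on Computing*, 31(3), 2001.

[8] S. Das, L. Jain, and N. Kumar. A constant factor approximation for capacitated min-max tree cover. In *APPROX/RANDOM*, 2020.

[9] G. Even, N. Garg, J. Könemann, R. Ravi, and A. Sinha. Min-max tree covers of graphs. *Operations Research Letters*, 32(4):309–315, 2004.

[10] G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7(2), 1978.

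[11] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2), 1995.

[12] I. L. Gørtz, M. Molinaro, V. Nagarajan, and R. Ravi. Capacitated vehicle routing with nonuniform speeds. *Mathematics of Operations Research*, 41(1):318–331, 2016.

[13] I. L. Gørtz, V. Nagarajan, and R. Ravi. Minimum makespan multi-vehicle dial-a-ride. In *ESA*, 2009. Full version: arXiv:1102.5450.

[14] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

[15] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[16] J. He and G. Zhang. A better approximation algorithm for $k$-delivery traveling salesman problem. arXiv:2611.40818, 2026.

[17] D. E. Knuth. Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

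[18] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[19] H. Li. Improved approximations for vehicle routing with nonuniform speeds. arXiv:2610.12195, 2026.

[20] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

[21] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, 2015.

[22] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[23] J. Schuijbroek, R. C. Hampshire, and W.-J. van Hoeve. Inventory rebalancing and vehicle routing in bike sharing systems. *European Journal of Operational Research*, 257(3), 2017.

[24] Z. Xu and L. Xu. Approximation algorithms for min-max capacitated path covers. In *CATS*, CRPIT volume 109, 2010.

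[25] J. Zhao and M. Xiao. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341, 2026.
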